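# Probabilistic Workflow Mining without Nesting or Timestamps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Activity logs omit tasks, rarely show the points where a process branches, and may carry no reliable times. Silva, Zhang and Shanahan showed that a workflow graph is determined by partial information on the order of its tasks, together with independence tests given one executed task, provided that its threads are nested. We strengthen this theorem in two ways. First, we remove nesting. The same oracles determine a much wider family of graphs, and tests given $k$ tasks determine a hierarchy of families that covers every partial order with a start task. The value of $k$ cannot be lowered, and the learning algorithm takes cubic time for every $k$. Second, we remove time. For a family that strictly contains the nested graphs, an unordered noisy log and the names of the terminal tasks determine the whole graph, including its hidden splits.

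**Categories and Subject Descriptors**

G.3 [**Mathematics of Computing**]: Probability and Statistics

**General Terms**

Algorithms, Theory

**Keywords**

Workflow mining, identifiability, hidden variables, causal models

## 1. MOTIVATION

Teams that work in parallel often exchange results before either has finished. In a product launch, engineering and marketing start together. The brochure has to wait for photographs of the prototype, while the prototype itself goes on to testing. The threads of this process are not *nested*. Its records may be poor as well: a checklist or an invoice says which tasks were done, with omissions, but not when.

The model of Silva, Zhang and Shanahan [13] copes with omissions, with unlogged splits and joins, and with parallel tasks that always happen in the same order. Their main theorem states that an *AO graph*, a nested AND/OR workflow graph, is determined by two oracles. One gives partial information about order. The other says whether two tasks are independent given that a third was executed. The proof is an induction on nested blocks and uses order throughout, so it covers neither the process nor the records just described.

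We show that nesting can be dropped, and that on a family containing the nested graphs and many others, order can be dropped too. The idea is to learn sets of descendants in place of blocks. Once the pre-requisites of a task are held fixed, the tasks that depend on it are exactly those downstream of it, however the threads are later tangled.

Section 2 sets up the model. Section 3 gives the theorem and the algorithm, and Section 4 shows what fails when the hypotheses are weakened. Earlier work is reviewed in Section 5. The main proofs are in the appendices.

## 2. APPROACH

We describe the graphs first, and then their distributions. After that we turn to time, to hidden tasks and noise, and to the link between independence and structure.

### 2.1 WORKFLOW GRAPHS

Let $G$ be a finite directed acyclic graph with a single parentless node $s$. Its nodes are tasks. A set $\mathbf T$ of $n$ tasks is observable and the rest are hidden. A *split* has several children, a *join* has several parents, and a node may be both. Each split is an AND-split or an OR-split, and the latter makes an exclusive choice. A task without children is *terminal*. Ancestors and descendants are always proper, and $D(v)$ is the set of observable tasks among $v$ and its descendants.

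Choose one outgoing edge at each OR-split and delete the others. The set of nodes still reachable from $s$ is a *scenario*. A set of tasks is *compatible* if some scenario contains it. Two tasks that are not compatible are *exclusive*.

We keep graphs in a *normal form* (see Section 2.4): every hidden task is a split, every OR-split is hidden, and no OR-split is a child of an OR-split. Such a graph is a *workflow graph* if:

- **(W1)** it has no *shortcut*, i.e., no edge $u\to v$ alongside a longer path from $u$ to $v$;
- **(W2)** no child of a hidden task is a join;
- **(W3)** if $v$ is a child of an OR-split $h$, every descendant of $h$ that is compatible with $v$ is $v$ or a descendant of $v$.

The *rank* of $G$ is the largest number of parents of a join *all of whose parents are splits*. It is 1 if there is no such join. Thus rank 1 places no bound on in-degrees. A workflow graph is *regular* if:

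- **(R1)** no child of a split is a join;
- **(R2)** if $y$ descends from a hidden AND-split $u$, and some scenario contains $y$ but not $u$, then $y$ descends from every child of $u$.

Regular graphs have rank 1. None of these conditions forces nesting. The Hasse diagram of any finite partial order with a least element is a workflow graph. Any acyclic graph with one source, all tasks observable and only AND-splits becomes regular when a task is placed on each edge.

Call a graph *sound* if each join is either *synchronizing* (every scenario contains all of its parents or none) or *merging* (every scenario contains at most one).

PROPOSITION 1. *(i) The normal form of an AO graph without shortcuts is a regular workflow graph. (ii) A sound graph in normal form that satisfies (W2) also satisfies (W3).*

The proof is in Appendix B. Shortcuts are excluded only tacitly in [13], but Example 1 shows that the theorem there needs their absence too.

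### 2.2 A PARAMETRIC MODEL

Write $X_v=1$ if $v$ is executed. The variables satisfy the following rules, with independent random decisions and a parameter $\theta_v\in(0,1)$ for each task.

- The start is executed with probability $\theta_s$. Any other task needs at least one executed parent.
- If the only parent of $v$ is executed and is not an OR-split, then $v$ is executed with probability $\theta_v$.
- An executed OR-split executes at most one child. It executes $v$ with probability $\theta_v$, and these numbers sum to less than 1.
- A join $v$ whose set of executed parents is $j$ is executed with probability $\theta_v w_v(j)$, where $w_v(\emptyset)=0$.

In the model of [13] the remaining weights $w_v(j)$ are free parameters. We allow them to be any polynomials, with values in $[0,1]$, of a parameter vector $\omega$ that ranges over an open cube. There is one requirement:

- **(S)** for each scenario $\sigma$ there is an $\omega$ in the closed cube at which every join in $\sigma$ has weight 1 on the set of its parents in $\sigma$, and weight 0 on the proper subsets of that set.

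Free weights satisfy (S). So do the constant weights that give a sound graph its usual meaning, in which a synchronizing join needs all of its parents and a merging join needs one.

### 2.3 TEMPORAL INFORMATION

We consider two kinds of log. A *timed* log gives starting times and supplies the ordering oracle of Section 3. An *untimed* log gives, for each instance, only the set of recorded tasks. With an untimed log we assume that the terminal tasks are known. If the process has an observable end task, this just means knowing its name.

### 2.4 HIDDEN VARIABLES AND NOISE

Unlogged routing can be drawn in several ways. The drawing is fixed in [13] by conventions on hidden nodes, and here by the normal form. An AO graph is brought to normal form in four steps:

1. repeatedly delete hidden tasks without children;
2. merge each remaining hidden task that is not a split into its only child;
3. after each observable OR-split, insert a hidden OR-split that takes over its children;
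4. merge each OR-split whose parent is an OR-split into that parent.

These steps preserve the family of distributions on $\mathbf T$. Step 2 composes the weights of consecutive joins into polynomials, which is why Section 2.2 allows them. It preserves (S), since a conjunction of conjunctions is a conjunction. Unlike [13], we allow a hidden AND-split to be a child of another one.

An executed task $v\in\mathbf T$ is recorded with an unknown probability $\eta_v>0$, independently of everything else. A task that was not executed is never recorded.

### 2.5 STRUCTURAL INDEPENDENCE

Let $\mu(S)$ be the probability that all tasks in $S$ are executed. It is a polynomial in the parameters. A *context* is a nonempty compatible set $C\subseteq\mathbf T$. For distinct $a,b\in\mathbf T\setminus C$, put

$$\Delta(a,b\mid C)=\mu(abC)\,\mu(C)-\mu(aC)\,\mu(bC),$$

where juxtaposition denotes union. This quantity vanishes exactly when $X_a$ and $X_b$ are independent given $X_C=1$. Using records in place of executions multiplies it by $\eta_a\eta_b\prod_{c\in C}\eta_c^2$, so the noise does not affect whether it vanishes.

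We call $a$ and $b$ *independent given* $C$ if $\Delta(a,b\mid C)$ is the zero polynomial, and *dependent* otherwise. Let $N(a\mid C)$ consist of $a$ and all tasks dependent on $a$ given $C$. A *clique given* $C$ is a set of pairwise dependent tasks.

A parameter value is *faithful* if no nonzero polynomial among the $\mu(S)$ and $\Delta(a,b\mid C)$ vanishes at it. There are finitely many of these polynomials, so almost every value is faithful, as in [11].

This definition replaces the list of d-separation rules in [13]. Read literally, that list makes two parallel tasks independent given their join. With positive weights this is false, because the two cannot both have been skipped.

## 3. LEARNING WORKFLOW GRAPHS

An *ordering oracle* $O$ answers $true$, $false$ or $exclusive$ for each ordered pair of distinct observable tasks, subject to:

- **(O1)** $O(a,b)=exclusive$ exactly when $a$ and $b$ are exclusive;
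- **(O2)** if $a$ is an ancestor of $b$, then $O(a,b)=true$ and $O(b,a)=false$;
- **(O3)** if $a$ and $b$ are compatible and have the same observable ancestors, then $O(a,b)=true$.

All other answers are arbitrary, so most parallel tasks may appear to be sequential. The ordering oracle of [13] has these properties, because the tasks in (O3) are immediate observable descendants of a common AND-split.

The *independence oracle* $I^k$ says whether a set $C$ of at most $k$ observable tasks is a context and, if so, whether two given tasks are independent given $C$. Every single task is a context, so $I^1$ answers the same queries as the independence oracle of [13].

THEOREM 1. *Let $G_1$ and $G_2$ be workflow graphs with the same $n$ observable tasks. Each of the following implies that $G_1=G_2$ up to the names of hidden tasks.*

*(a) Both graphs have rank at most $k$, their ordering oracles agree, and their oracles $I^k$ agree.*

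*(b) Both graphs are regular, they have the same exclusive pairs and the same terminal tasks, and their oracles $I^1$ agree.*

*In both cases the graph can be computed with $O(n^3)$ queries. At unit cost per query, the time is $O(n^3)$ in case (a), uniformly in $k$, and $O(n^4)$ in case (b).*

Appendix A contains the proof. By Proposition 1, the theorem of [13], stated for normal forms, is the special case of (a) in which $k=1$ and both graphs are nested. Part (b) applies to those graphs as well, and it never asks which of two tasks came first. Every workflow graph is covered by (a) for some $k$.

### 3.1 MAIN ALGORITHM

A *layer* is a maximal set of observable tasks with the same observable ancestors. The algorithm in Figure 1 adds one layer at a time. For each task $a$ already placed, it stores the entire set $D(a)$, including the tasks not yet placed. These sets reveal the pre-requisites of later layers, and they take over the role that nesting has in [13].

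```
Algorithm LearnWorkflow            (in case (b), take k = 1)

1. A ← ∅
2. While A ≠ T
3.    For y ∉ A, let B(y) = {a ∈ A : y ∈ D(a)}
4.    B ← a smallest set B(y);  U ← {y ∉ A : B(y) = B}
5.    M ← the members of B with no descendant in B
6.    If 1 ≤ |M| ≤ k, let C be a maximal compatible subset
      of M; otherwise leave C undefined
7.    L ← NextLayer(U, C)
8.    If C is defined, call Grow(L ∩ F, F) for each distinct
      set F = N(x | C) with x ∈ L.
      Otherwise call Grow(L, F), where F is the intersection
      of the sets D(p), p ∈ M  (F = T if M = ∅)
9.    Add an edge from each member of M to each node returned
10.   A ← A ∪ L
```

**Figure 1: Learning a workflow graph.**

### 3.2 ALGORITHM DETAILS

*NextLayer* must return the members of $U$ that have no ancestor in $U$. It does so by discarding the others.

In case (a), write $a\prec x$ if $O(x,a)=false$ and $a,x$ are dependent given each single task $c\notin\{a,x\}$ with $O(a,c)=false$. We discard $x$ if some $a\in U$ satisfies $a\prec x$ and, when $C$ is defined, also $a\in N(x\mid C)$.

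In case (b), write $u\lhd x$ if $u$ and $x$ are distinct and compatible and $N(u\mid x)$ contains no terminal task. We discard $x$ if some $u\in U\setminus\{x\}$ satisfies one of the following:

- **(T1)** $u\lhd x$;
- **(T2)** there are $z,c$ with $u\lhd z$ and $u\lhd c$ such that $N(z\mid u)$ is a clique given $u$ that contains $x$ but not $c$;
- **(T3)** $N(x\mid u)$ is not a clique given $u$.

Informally, (T1) detects that $x$ cuts $u$ off from the end of the process. (T2) detects that $x$ lies below an observable split, and (T3) that two independent threads flow into $x$.

*Grow* (Figure 2) builds the hidden splits above a layer. It receives the leaves $S$ below a node and that node's set of observable descendants $F$.

```
Algorithm Grow(S, F)

1. If S = {x}, store D(x) ← F and return x
2. Create a hidden node v
3. If the compatibility graph on S is disconnected
4.    Tag v as an OR-split
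5.    For each component S', give v the child
      Grow(S', {y ∈ F : y is compatible with a member of S'})
6. Else
7.    Tag v as an AND-split
8.    While some x ∈ S is not yet below v
9.       S' ← S ∩ (union of N(x | c) over c ∈ S − {x})
10.      Pick c ∈ S − S'; give v the child Grow(S', N(x | c))
11. Return v
```

**Figure 2: Recovering a tree of hidden splits.**

### 3.3 PRACTICAL IMPLEMENTATION

Case (b) needs only the frequencies with which sets of at most three tasks are recorded together. Fix a faithful parameter value. Let $\gamma$ be the smallest nonzero absolute value among the quantities $\mu(ab)$ and $\Delta(a,b\mid c)$, computed for records in place of executions.

COROLLARY 1. *Given its terminal tasks, a regular workflow graph is recovered exactly, with probability at least $1-\delta$, from $m\ge 50\gamma^{-2}\ln(2n^3/\delta)$ independent untimed instances.*

**Proof** By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all of the at most $n^3$ frequencies are within $\gamma/10$ of their means. Each estimated $\Delta$ then has error at most $4\gamma/10$. Treating estimates of absolute value below $\gamma/2$ as zero answers every query correctly. □

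If $\gamma$ is unknown, the threshold $m^{-1/4}$ gives a consistent procedure by the same argument. Note that $\gamma$ can be very small when few instances reach the late tasks.

## 4. LIMITS OF THE ORACLES

The examples below use free weights. Two tools from Appendix A help to check them. Two tasks are dependent if their conditional probabilities both vary with the same $\theta_v$, or both vary with the parameters of the same choice (Lemma 1). Also, $D(v)$ is a clique in any context that is disjoint from it and compatible with $v$ (Lemma 2).

**Example 1: shortcuts and terminal tasks.** Consider the chain $a\to b\to c$, the same chain with the edge $a\to c$, and the chain $a\to c\to b$. In all three, the only dependence is between $b$ and $c$ given $a$. The first two also have the same order, so (W1) is needed. The first and third show that (b) needs the terminal tasks.

**Example 2: rank $k$ needs contexts of size $k$.** Let $k\ge2$ and let all tasks be observable. The start has children $a_1,\dots,a_k$, and each of $b_0,\dots,b_k$ has all the $a_i$ as parents. A last task $y$ has parents $b_1,\dots,b_k$ in $G_1$, and $b_0,\dots,b_k$ in $G_2$. Both graphs have rank $k$. The oracle that orders the four levels and allows either order within a level is valid for both.

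Let $|C|<k$. In both graphs, a pair is independent if it contains $s$, or if it is $\{a_i,a_j\}$ and $C$ contains no join. We show that every other pair is dependent in $G_1$, and hence in $G_2$, where $y$ may ignore $b_0$. It suffices to use parameters on the boundary.

For a pair $\{a_i,a_j\}$, let these two be the only random tasks, and let each join be executed exactly when one of them is. Conditioning on a join makes them dependent.

For any other pair, choose $a_i\notin C$, in the pair if possible, and choose $b_l\notin C$ with $l\ge1$. Let $a_i$ be the only random task. Since another $a_j$ is always executed, each $b$ can be any function of $a_i$. Make those in $C$ certain, let $b_l$ copy $a_i$, and let the rest negate it. Some parent of $y$ is always executed, so we can make $y$ certain if $y\in C$ and a copy of $b_l$ otherwise. Now $X_C=1$ surely, and both members of the pair are nonconstant functions of one bit.

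Thus $O$ and $I^{k-1}$ do not separate $G_1$ from $G_2$.

**Example 3: (W3) cannot be dropped.** An observable start has children $b,b'$ and a hidden OR-split with children $a,a'$. There are joins $\{a,b\}\to y$ and $\{a',b'\}\to y'$.

Given $a$ or $a'$, the dependent pairs are $\{b,y\}$ and $\{b',y'\}$. Given any other task, both $a$ and $a'$ depend on each of $y,y'$ that is outside the context. They depend on $b$ only given $y$, and on $b'$ only given $y'$. So exchanging $a$ and $a'$ changes this rank 1 graph but not $I^1$. An ordering oracle that puts both joins last serves both versions.

**Example 4: (R1) cannot be dropped from (b).** A hidden AND start has children $a,b$, and the other edges are $\{a,b\}\to x$, $a\to c$ and $\{x,c\}\to t$.

Given $a$, the maximal cliques are $\{b,x,t\}$ and $\{c,t\}$. Given $c$, the task $a$ is constant and $\{b,x,t\}$ is a clique. Given $b$, $x$ or $t$, all other tasks vary with $\theta_a$ and form a clique. Exchanging $b$ and $x$ therefore preserves all the data in (b).

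**Example 5: (R2) cannot be dropped from (b).** Let $s,g,u_1,u_2$ be hidden OR-splits and let $h$ be a hidden AND-split. For $i=1,2$, take the edges

$$s\to\{h,b_1,b_2\},\quad h\to\{a,g\},\quad g\to\{a_1,a_2\},\quad \{a_i,b_i\}\to u_i\to\{e_i,f_i\},$$
$$\{e_1,e_2\}\to e,\qquad \{a,e,f_1,f_2\}\to t.$$

This workflow graph satisfies (R1). The exchange $a\leftrightarrow e$, $a_i\leftrightarrow e_i$, $b_i\leftrightarrow f_i$ changes it, while preserving exclusiveness and the terminal task $t$.

Given $a_i$, the nontrivial maximal cliques are $\{a,t\}$ and $\{e_i,f_i,e,t\}$. Given $e_i$, they are $\{e,t\}$ and $\{a_i,b_i,a,t\}$. Given any other task, all tasks compatible with it form a clique. For $b_i$ and $a$ this follows from Lemma 2. For $f_i$, $e$ and $t$, all these tasks vary with the choice at $s$. So the exchange preserves $I^1$. By part (a), timestamps do separate the two graphs.

## 5. RELATED WORK

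The closest work is [13]. We take from it the model, the two oracles, the growth of the graph from the start, and the use of a recorded task to fix its hidden ancestors. The detection of OR-splits by connected components also comes from there.

Other recovery guarantees in process mining rest on order. The method of Agrawal et al. [1], the $\alpha$-algorithm [15] and the Inductive Miner [9] recognize parallel tasks by seeing them in both orders. The last two handle loops, and the first two handle some graphs that are not nested. Recent inductive methods allow partial orders and unstructured choices [6], and accept partially ordered traces [5]. None of these methods is designed for the setting of Theorem 1, where parallel tasks may always look sequential or order may be absent.

Lee et al. [8] show that a distribution of traces can always be reproduced by a mixture of sequential models. This does not conflict with our result: such mixtures repeat tasks across variants, whereas each task occurs once in a workflow graph.

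Unordered records of accumulated events are modeled by conjunctive Bayesian networks [2] and by the event trees of Labouriau [7]. The former have no exclusive choices and the latter have no joins.

For general causal graphs, Dai et al. [3] show that tests restricted to nonzero values of the conditioning variables survive dropout. Wienöbst and Liśkiewicz [16] and Kocaoglu [4] describe what small conditioning sets reveal, which in general is only an equivalence class. Test (T3) adapts the fact that the neighborhood of a source in a marginal dependence graph is a clique; see Textor et al. [14]. Dominators are a standard tool of flow graph analysis [10]. Proposition 1(ii) is a form of a known relation between paths and concurrency in sound acyclic nets [12].

## 6. CONCLUSION

Nesting is not needed to identify a probabilistic workflow. The rank bounds the number of tasks on which one has to condition, and this bound is sharp. For regular graphs, the names of the terminal tasks can replace all temporal information.

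Our results do not cover cycles, repeated task labels, or hidden splits that lead directly into joins. The behavior of the algorithm on small samples has not been studied.

## APPENDIX

## A. PROOF OF THEOREM 1

We show by induction on its rounds that *LearnWorkflow* returns the graph $G$ behind its oracles. The first three lemmas translate structure into dependence.

The parameters $\theta_v$ of the children of one OR-split form a *block*, and every other $\theta_v$ is a block by itself. The probability of a configuration of all the $X_v$ is a product with one factor per block. That factor involves only the states of the block's tasks and of their parents. Each $\mu(S)$ therefore has total degree at most one in each block.

The executed tasks always lie in a scenario. Conversely, given a scenario $\sigma$, choose $\omega$ as in (S), set $\theta_v=0$ for the unchosen children of OR-splits, and set all other $\theta_v$ to 1. At this *strict point*, exactly the tasks of $\sigma$ are executed. Hence $\mu(S)\not\equiv0$ if and only if $S$ is compatible.

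We say that $y$ *feels* a block given $C$ if the rational function $\mu(yC)/\mu(C)$ depends on a parameter of that block.

LEMMA 1. *Two tasks that feel the same block given $C$ are dependent given $C$.*

**Proof** Suppose $\mu(abC)\mu(C)=\mu(aC)\mu(bC)$. View the four terms as polynomials in the block, over the field of rational functions in the other parameters.

If $\mu(C)$ has degree zero, both factors on the right have degree one, while the left side has degree at most one. This is impossible. If $\mu(C)$ has degree one, it is prime and divides a factor on the right. The quotient is free of the block, so $a$ or $b$ does not feel it. □

LEMMA 2. *Let $C$ be a context such that $C\cup\{v\}$ is compatible and $C\cap D(v)=\emptyset$. Then $D(v)$ is a clique given $C$.*

**Proof** Let $y\in D(v)$. Take a scenario containing $C\cup\{v\}$ and redirect the choices along a path from $v$ to $y$. Only descendants of $v$ are affected, so the new scenario $\sigma$ contains both $C$ and the path. At its strict point, $\mu(C)=\mu(yC)=1$.

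Now lower $\theta_v$ to 0. We still have $\mu(C)=1$, and no task outside $\sigma$ is executed. Each task in $\sigma$ needs all of its parents in $\sigma$, so no task on the path is executed and $\mu(yC)=0$. Thus every $y\in D(v)$ feels the block of $v$, and Lemma 1 applies. □

LEMMA 3. *In the setting of Lemma 2, suppose that $v$ is not a child of an OR-split and that $X_C=1$ determines the states of all parents of $v$. Let $x\in D(v)$ be reached from $v$ by a path with no join after $v$ (possibly $x=v$). Then $N(x\mid C)=D(v)$.*

**Proof** Lemma 2 gives $D(v)\subseteq N(x\mid C)$. For the converse, generate the process from one independent random seed per block. Given $X_C=1$, the state $X_x$ is a function of the seeds of the blocks of tasks on the path. These blocks contain only $v$ and descendants of $v$. Both $X_C$ and $X_y$, for $y\in\mathbf T\setminus D(v)$, are functions of the other seeds. Hence $x$ and $y$ are independent given $C$. □

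We next describe layers. Call a node with no hidden parent a *root*. By (W2), any other node has exactly one parent. Climbing from a node $y$ through hidden parents therefore leads to a unique root $\rho(y)$. The nodes with a given root form its *tree*, whose inner nodes are hidden and whose leaves are observable. An observable root is a tree by itself. Every edge of $G$ lies in a tree or enters a root.

The observable ancestors of $y$ are the parents of $\rho(y)$ together with their observable ancestors. By (W1), no parent of $\rho(y)$ is an ancestor of another. So these parents are exactly the latest observable ancestors of $y$. It follows that a layer consists of the leaves of all trees whose roots have one given parent set.

For Lemmas 4 to 8, fix a round of the algorithm and assume the following invariant: *$A$ is a union of layers, it contains all observable ancestors of its members, and the stored sets $D(a)$, $a\in A$, are correct.* Let $L$ denote the set of members of $U$ that have no ancestor in $U$.

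LEMMA 4. *The set $U$ is a union of layers, and every observable ancestor of a member of $U$ lies in $B\cup U$. The set $L$ is the layer whose roots have parent set $M$. If $x\in U\setminus L$, all parents of $\rho(x)$ lie in $U$. Every path from $s$ to a member of $U$ meets $L$.*

**Proof** Tasks in the same layer outside $A$ have the same set $B(y)$, so $U$ is a union of layers. If $z\notin A$ is an observable ancestor of $y\in U$, then $B(z)\subseteq B$, and so $z\in U$ by minimality.

Hence $L$ consists of the members of $U$ whose observable ancestors are exactly $B$. This is a layer, and its parent set is $M$.

A task $x\in U\setminus L$ descends from a member of $L$, which in turn descends from all of $B$. So no member of $B$ is a latest observable ancestor of $x$, and the parents of $\rho(x)$ lie in $U$. Every path to $x$ passes through one of them, which gives the last claim by induction. □

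LEMMA 5. *If $C$ is defined, then $N(x\mid C)=D(\rho(x))$ for all $x\in L$. Otherwise $L$ has a single root. In both cases, given $L$, Step 8 builds the trees of $L$ and stores the correct sets $D(x)$.*

**Proof** Suppose $C$ is defined. By maximality, $X_C=1$ forces every task in $M\setminus C$ to be unexecuted. No member of $M$ is an OR-split, so a scenario containing $C$ contains $\rho(x)$. Lemma 3 gives the first claim.

If $M=\emptyset$, the only root is $s$, and $D(s)=\mathbf T$. If $|M|>k$, the bound on the rank gives a $p\in M$ with only one child, so there is only one root $\rho$. We have $D(\rho)=D(p)\setminus\{p\}$. Every other $D(p')$, $p'\in M$, contains $D(\rho)$ and omits $p$. So the intersection in Step 8 is $D(\rho)$.

No member of $L$ descends from another. Hence, for any node $v$ in these trees, $L\cap D(v)$ is the set of leaves at or below $v$. Each call in Step 8 thus has the form *Grow*$(L\cap D(v),D(v))$. We check that such a call tags $v$ correctly and makes the corresponding calls for its children. This is clear if $v$ is a leaf.

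*Case 1: $v$ is an AND-split.* Leaves below different children are compatible, so the compatibility graph is connected. Let the leaf $x$ lie at or below a child $v'$, and let the leaf $c$ lie at or below another child. Since $X_c=1$ forces $X_v=1$, Lemma 3 gives $N(x\mid c)=D(v')$.

Now let $x$ and $y$ belong to different children. Any third leaf $c\in S$ is outside the subtree of at least one of these children, so the same formula shows that $x$ and $y$ are independent given $c$. Steps 9 and 10 of *Grow* are therefore correct.

*Case 2: $v$ is an OR-split.* Leaves below different children are exclusive. Each child is a leaf or an AND-split, so the components are the leaf sets of the children. Let $S'$ be the leaf set of the child $v'$. A member of $D(v')$ lies on a common path with some member of $S'$, and so is compatible with it. Conversely, a member of $D(v)$ that is compatible with a member of $S'$ is compatible with $v'$, and so lies in $D(v')$ by (W3). □

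It remains to prove that *NextLayer* returns $L$.

LEMMA 6. *In case (a), the discarded tasks are exactly those of $U\setminus L$.*

**Proof** Let $x\in U\setminus L$ and let $a\in L$ be an ancestor of $x$. Then $O(x,a)=false$. If $O(a,c)=false$, then $c$ is compatible with $a$ and $c\notin D(a)$. Lemma 2 makes $a$ and $x$ dependent given $c$, so $a\prec x$. If $C$ is defined, then $x\in D(\rho(a))=N(a\mid C)$. Hence $x$ is discarded.

Now let $x\in L$, and let $a\in U$ satisfy $O(x,a)=false$. By (O1)–(O3), $a$ is compatible with $x$, $a\notin D(x)$, and $a\notin L$.

*Case 1: $a\notin D(\rho(x))$.* Since $a$ descends from a member of $L$, the layer has several roots. By Lemma 5, $C$ is defined and $a\notin N(x\mid C)$.

*Case 2: $a\in D(\rho(x))$.* Let $h$ be the last node on the path from $\rho(x)$ to $x$ with $a\in D(h)$, and let $v$ be the next node. The task $a$ is compatible with $v$ and is not in $D(v)$, so by (W3) $h$ is an AND-split. A path from $h$ to $a$ leaves through another child and passes a leaf $c\in L$. As $a\notin L$, this leaf is an ancestor of $a$, and $O(a,c)=false$. Lemma 3 gives $N(x\mid c)=D(v)$, which omits $a$. So $a\prec x$ fails.

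In neither case does $a$ cause $x$ to be discarded. □

In the last two lemmas $G$ is regular. A node *dominates* $y$ if it lies on every path from $s$ to $y$. It is then executed whenever $y$ is.

Let $r=s$ if $M=\emptyset$, let $r=p$ if $M=\{p\}$, and otherwise let $r$ be the single root of $L$. By Lemma 4, $r$ dominates every member of $U$. Every member of $B$ is $r$ or an ancestor of $r$. The path from $r$ to a member of $L$ has no join after $r$.

LEMMA 7. *In case (b), no task $x\in L$ is discarded.*

**Proof** We first show that $u\lhd z$ implies that $z$ descends from $u$. If it does not, Lemma 2 gives $D(u)\subseteq N(u\mid z)$. But $D(u)$ contains a terminal task, because childless nodes are observable. This proves the claim and rules out (T1).

Suppose (T2) holds. Then $z$ and $c$ descend from $u$ and are independent given $u$. By Lemma 2, $u$ cannot have just one child. So $u$ is an AND-split, and by (R1) it is the only parent of each of its children. Choose a child $v$ with $z\in D(v)$, and a leaf $z'$ of the tree of $v$. Lemma 3 gives $N(z'\mid u)=D(v)$, so $z'\in N(z\mid u)$. That set is a clique containing $x$, whence $x\in N(z'\mid u)=D(v)$. Thus $x$ descends from $u\in U$, contrary to $x\in L$.

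For (T3), let $u\in U\setminus\{x\}$. If $x$ and $u$ are exclusive, or if $P(X_u=1,X_x=0)\equiv0$, then $N(x\mid u)=\{x\}$. Otherwise let $r=v_0,\dots,v_m=x$ be the path from $r$ to $x$. Let $i$ be least with $P(X_u=1,X_{v_i}=0)\not\equiv0$. Since $r$ dominates $u$, we have $i\ge1$. By Lemma 1, it suffices to show that a task $y\notin\{x,u\}$ that does not feel the block of $v_i$ given $u$ is independent of $x$ given $u$.

Put $f=\mu(yu)/\mu(u)$. Some configuration with $X_u=1$ and $X_{v_i}=0$ has a nonzero polynomial as its probability. Each of its factors stays nonzero when $\theta_{v_i}=0$. Probabilities are nonnegative, so $\mu(u)$ also stays nonzero.

As $f$ is free of $\theta_{v_i}$, we may therefore compute it at $\theta_{v_i}=0$. There none of $v_i,\dots,v_m$ is ever executed, and the blocks of $v_{i+1},\dots,v_m$ drop out. So $f$ is free of the blocks of all of $v_i,\dots,v_m$.

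Let $\pi$ be the substitution that sets $\theta_{v_i},\dots,\theta_{v_m}$ to 1 and all other parameters in their blocks to 0. By the choice of $i$, only configurations with $X_{v_{i-1}}=1$ contribute to $\mu(u)$ and $\mu(yu)$. Among these, $\pi$ removes the ones with $X_x=0$. In the rest it replaces the factors $\theta_{v_i},\dots,\theta_{v_m}$ by 1. Hence

$$\mu(xu)=\theta_{v_i}\cdots\theta_{v_m}\;\mu(u)|_\pi,\qquad \mu(xyu)=\theta_{v_i}\cdots\theta_{v_m}\;\mu(yu)|_\pi .$$

Since $\mu(xu)\not\equiv0$, we obtain $\mu(xyu)/\mu(xu)=f|_\pi=f$. This says that $\Delta(x,y\mid u)\equiv0$. □

LEMMA 8. *In case (b), every task $x\in U\setminus L$ is discarded.*

**Proof** By Lemma 4, the parents of $J=\rho(x)$ lie in $U$. If there is only one, say $u$, it dominates $x$. Then $N(u\mid x)=\{u\}$ and (T1) holds. So assume that $J$ is a join.

Let $d$ be the last dominator of $J$ other than $J$ itself. Let $Q$ be the set of nodes that are descendants of $d$ and ancestors of $J$. No member of $Q$ dominates $J$. Since $d$ dominates $J$, all parents of nodes in $Q\cup\{J\}$ lie in $Q\cup\{d\}$.

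The node $r$ dominates the parents of $J$, so $d$ is $r$ or a descendant of $r$. Thus $Q\cap B=\emptyset$, and by Lemma 4 the observable members of $Q$ lie in $U$.

Call an AND-split in $Q$ a *leak* if one of its children is neither $J$ nor an ancestor of $J$.

*Case 1: there is no leak.* Each child of a node in $Q$ that is not an OR-split lies in $Q\cup\{J\}$. Each child of an OR-split in $Q\cup\{d\}$ either lies in $Q$ or, by (W3), is exclusive with $J$. Therefore a factor of the joint probability that involves a node of $Q$ involves, outside $Q$, only $d$, $J$ and nodes exclusive with $J$.

All of these are constant on the event $X_x=1$. On this event the joint probability is a function of $X_Q$ times a function of the other variables, so the two groups are conditionally independent. Take a parent $u\neq d$ of $J$. Then $u\in Q\cap U$ and $N(u\mid x)\subseteq Q$. No member of $Q$ is terminal, so (T1) holds.

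In the remaining cases let $u$ be a leak. By (R1), $J$ is not a child of $u$. Let $v$ be a child of $u$ that is an ancestor of $J$, and let $v'$ be a child that is not.

*Case 2: $u$ is observable.* Then $u\in U$. Take leaves $z$ and $c$ of the trees of $v$ and $v'$, respectively. By (R1), $u$ dominates both, so $u\lhd z$ and $u\lhd c$. By Lemmas 2 and 3, $N(z\mid u)=D(v)$ is a clique given $u$. It contains $x$ and not $c$, so (T2) holds.

*Case 3: $u$ is hidden.* Let $R$ be a path from $s$ to $J$ that avoids $u$, and let $\sigma$ be a scenario containing $R$. Since $J$ does not descend from $v'$, (R2) gives $u\in\sigma$. So $\sigma$ contains a leaf $c$, at or below $v'$, of the tree to which $u$ belongs.

Let $z$ be the first observable node on a path from $v$ to $J$. No node up to $z$ is a join, so $z\in Q$ and hence $z\in U$. The leaves $z$ and $c$ belong to the same tree, so $c\in U$ as well. By Lemma 3,

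$$N(z\mid c)=D(v),$$

and this set contains $x$ but not $c$.

Let $h$ be the last node of $R$ that is an ancestor of $u$, and let $h'$ be the next node on $R$. Then $h$ is a split, so by (R1) it is the only parent of $h'$. Let $y$ be the first observable node of $R$ from $h'$ onward. No node from $h'$ to $y$ is a join. Thus $y$ is an ancestor of $J$, and neither $h'$ nor $y$ descends from $u$.

Each of $c$ and its ancestors is $u$, an ancestor of $u$, or a descendant of $u$. The node $h'$ is none of these, so $c\notin D(h')$. Both $c$ and $h'$ lie in $\sigma$, and $x,y\in D(h')$. By Lemma 2, $x$ and $y$ are dependent given $c$.

We have shown that $y,z\in N(x\mid c)$, while $y\notin D(v)=N(z\mid c)$. So (T3) holds, with $c$ as the conditioning task. □

We can now finish the proof. The invariant holds for $A=\emptyset$. If it holds at the start of a round, Lemma 6 in case (a), or Lemmas 7 and 8 in case (b), show that Step 7 returns the nonempty layer $L$. By Lemmas 4 and 5, Steps 8 and 9 then build exactly its trees and their incoming edges, and the invariant holds for $A\cup L$. After at most $n$ rounds the output is $G$.

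The algorithm sees only the data named in the theorem. Two graphs that agree on those data therefore give the same output, and are equal up to the names of hidden tasks.

As for the cost, the relation $\prec$ is computed once, in time $O(n^3)$. In case (b) we ask all $O(n^3)$ queries once, test the $O(n^2)$ sets $N(z\mid u)$ for being cliques, and tabulate (T1)–(T3) for all pairs $(u,x)$. This takes time $O(n^4)$. Each round then takes time $O(n^2)$ outside *Grow*, with $C$ chosen greedily. *Grow* spends $O(n^2)$ per node, and there are fewer than $2n$ nodes because every inner node of a tree has at least two children. **Q.E.D.**

## B. PROOF OF PROPOSITION 1

(i) The nesting condition of [13] is the following. If two paths from $T$ to $V$ meet only at their ends, then every descendant of a node other than $T$ on either path is $V$, an ancestor of $V$, or a descendant of $V$.

We use it in this form. Suppose one path from $s$ to $V$ passes through $u\ne V$, and a second path from $s$ to $V$ avoids $u$ and all nodes between $u$ and $V$ on the first. Then every child of $u$ is $V$, an ancestor of $V$, or a descendant of $V$. To see this, take for $T$ the last common node of the paths before $V$.

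*Claim 1: no split $u$ has a child $V$ that is a join.* Otherwise, since there is no shortcut, a path to $V$ through another parent avoids $u$. Another child of $u$ is then an ancestor or a descendant of $V$. Either possibility gives a shortcut.

*Claim 2: if $y$ descends from a split $u$ that does not dominate it, then $y$ descends from every child of $u$.* On a path from $u$ to $y$, let $V$ be the first node not dominated by $u$. A path from $s$ to $V$ that avoids $u$ also avoids all nodes dominated by $u$, so the nesting condition applies. By Claim 1, each child of $u$ has $u$ as its only parent, and so is neither $V$ nor a descendant of $V$. It is therefore an ancestor of $V$, and hence of $y$.

Both claims survive the steps of Section 2.4. Steps 1 and 2 remove only joins, whose parents are not splits, and they preserve ancestry and domination among the remaining nodes. Step 3 only subdivides a node. In Step 4, the merged split is a child of $u$ and is dominated by it. Claim 2, applied first to $u$ and then to that child, covers the new children of $u$.

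In the normal form, Claim 1 is (R1), which implies (W1) and (W2). Claim 2 implies (R2), since a scenario containing $y$ but not $u$ contains a path to $y$ that avoids $u$.

For (W3), let a scenario contain the child $v$ of an OR-split $h$ and a descendant $y$ of $h$. Take a path from $s$ to $y$ in this scenario. If it passes through $h$, it passes through $v$. If it does not, Claim 2 shows that $y$ descends from $v$.

(ii) Suppose a scenario $\sigma$ contains the child $v$ of an OR-split $h$, together with a descendant $y$ of $h$ that is neither $v$ nor a descendant of $v$. Take an earliest such $y$ in $\sigma$, and let $q$ precede it on a path in $\sigma$. Then $q\ne h$ because $\sigma$ chooses $v$, and $q$ is not a descendant of $h$ by minimality.

So $y$ is a join with another parent $q'$, which by (W2) is a descendant of $h$. Redirecting choices along a path from $h$ to $q'$ gives a scenario containing both $q$ and $q'$. Thus $y$ is synchronizing, and $q'\in\sigma$. This contradicts the minimality of $y$. □

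## C. AN ALGORITHMIC EXAMPLE

The product launch of Section 1 has a kickoff $s$, a prototype $a$, a marketing plan $b$, testing $c$, photographs $d$, a brochure $e$ and a release $t$:

$$s\to\{a,b\},\qquad a\to\{c,d\},\qquad \{b,d\}\to e,\qquad \{c,e\}\to t.$$

Both splits are AND-splits. The graph is regular. It is not nested, because $c$ leaves the threads between $s$ and $e$. We run case (b), knowing only that $t$ is the terminal task.

In the first round $U=\mathbf T$. We have $s\lhd x$ for every other task $x$, so $L=\{s\}$.

In the second round $U=\mathbf T\setminus\{s\}$. Test (T1) discards $c$ and $d$, since $a\lhd c$ and $a\lhd d$. Test (T3) discards $e$ and $t$: given $a$, each depends on both $b$ and $d$, which are independent. This leaves $L=\{a,b\}$, and conditioning on $s$ gives $D(a)=\{a,c,d,e,t\}$ and $D(b)=\{b,e,t\}$.

In the third round the smallest set of known ancestors is $\{s,a\}$, and $U=L=\{c,d\}$. Conditioning on $a$ gives $D(c)=\{c,t\}$ and $D(d)=\{d,e,t\}$.

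The fourth round has $U=\{e\}$ and $M=\{b,d\}$. It places the join that breaks nesting and sets $D(e)=D(b)\cap D(d)=\{e,t\}$, with no test that conditions on two tasks. The last round attaches $t$ to $\{c,e\}$, which completes the graph.
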